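\documentclass[a4paper,11pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1 --}}

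\title{Matrix Sensing One Sample at a Time:\\ A Short Proof of the Exact Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In matrix sensing, a $d\times d$ matrix has to be estimated from noisy, possibly non-linear functions of its random projections. For rotationally-invariant symmetric signals and order $d^2$ samples, Xu, Maillard, Zdeborov\'a and Krzakala obtained the limits of the mutual information and of the minimal mean-square error, by combining a universality theorem with adaptive interpolation. We give a short, self-contained proof of both limits that uses neither tool. It rests on three facts: $(i)$ when the overlap concentrates, the information carried by one more sample is given by a central limit theorem, $(ii)$ the overlap concentrates wherever the free entropy is touched from above by a smooth function, and $(iii)$ the replica-symmetric formula is a maximum attained at such a point, and is therefore conserved as the samples are revealed. The assumptions on the data and on the activation are unchanged. The class of priors is larger, and includes the square Wishart ensemble, which had been left open.
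\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Setting of the problem}

A real symmetric $d\times d$ matrix $S^\star$ is drawn from a rotationally-invariant prior $P_0$. A statistician who knows the model receives $n$ pairs $(\Phi_\mu,Y_\mu)$, with
\begin{equation}\label{eq:model}
Y_\mu=\varphi(\Tr[\Phi_\mu S^\star],a_\mu)+\sqrt\Delta\,Z_\mu .
\end{equation}
Here $\Delta>0$. The symmetric sensing matrices $\Phi_\mu\sim P_\Phi$ and the noise variables $a_\mu\sim P_A$, $Z_\mu\sim\mcN(0,1)$ are independent of each other and of $S^\star$. Given $\Tr[\Phi_\mu S^\star]=z$, the label thus has density
\begin{equation*}
P_\out(y|z)\coloneqq c_\Delta\,\EE_{a\sim P_A}\,e^{-(y-\varphi(z,a))^2/(2\Delta)},\qquad c_\Delta\coloneqq(2\pi\Delta)^{-1/2}.
\end{equation*}
We let $d\to\infty$ with $n/d^2\to\alpha>0$, and ask how much information the samples carry about $S^\star$ and how well $S^\star$ can be estimated.

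\subsection{Motivations and related work}

Both questions were answered by Xu, Maillard, Zdeborov\'a and Krzakala~\cite{XMZK}, confirming predictions of~\cite{MTM}. Their argument has several layers. A first interpolation, built on~\cite{MS,MB}, makes the sensing matrices Gaussian. A second one adapts the analysis of generalized linear models of~\cite{BKM,BM}, and needs a Poincar\'e inequality for the eigenvalues of the prior. Its endpoint is a matrix denoising problem, whose solution~\cite{PBM,MTM} relies on the asymptotics of spherical integrals~\cite{GZ}. For the estimation error, a spiked tensor model is solved by a further interpolation. We know of no other proof of these results, and our purpose is to give one that can be read in full in a few pages.

\medskip
The closest method to ours is the Hamilton--Jacobi approach to inference of Mourrat~\cite{Mou}, see also~\cite{CMX,DM}. We owe to it the idea that the overlap only has to be controlled where the free entropy touches a test function. Chen and Xia~\cite{CX} applied this approach to generalized linear models with Gaussian data and smooth activations, through an equation in three variables obtained by Gaussian integration by parts. Chen and Mourrat~\cite{CM} recently applied it to perceptron models. For tensor models, Chen and Issa~\cite{CI} proved that the overlap concentrates where the limiting free entropy is differentiable, and Lemma~\ref{lemma:overlap} is a statement of this type. A short derivation of replica formulas is also given in~\cite[Appendix~B]{CCM}. It concerns Gaussian channels, and uses joint convexity in their strengths.

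\medskip
Adding one sample at a time is a form of the cavity method~\cite{Tal}, and is the basis of the work of Reeves and Pfister~\cite{RP} on linear estimation. The reduction to finitely many projections by polynomial approximation is also used in~\cite{MS}. Other borrowed ideas are credited where they appear.

\subsection{Main contributions}

We prove the two main theorems of~\cite[Sections~2.2 and~2.3]{XMZK}, on the mutual information and on the minimal mean-square error (MMSE). The proof is simpler in the following ways.
\begin{itemize}
\item There is no universality step. The sensing matrices are never replaced, and the central limit theorem is applied to a single new sample.
\item There is no interpolation path, no differential equation and no average over perturbations. The upper and lower bounds come from the same estimate on a one-dimensional maximum.
\item Concentration of the overlap is deduced from that of the free entropy by an elementary inequality on likelihood ratios, with no second derivative to compute.
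\item The denoising formula is derived in a few lines from the large deviations of the GOE, without the asymptotics of spherical integrals. The MMSE requires no tensor model.
\end{itemize}
The external results we use are classical and are stated in Appendix~\ref{app:classical}. We do not revisit the extensions of~\cite{XMZK} to rectangular matrices and to two-layer networks.

\subsection{Notations}

Throughout, $N\coloneqq d^2$ and $\tr\coloneqq d^{-1}\Tr$. The space $\mcS_d$ of real symmetric matrices carries the inner product and norm
\begin{equation*}
A\cdot B\coloneqq\tr[AB],\qquad |A|^2\coloneqq\tr[A^2].
\end{equation*}
We keep $\|\cdot\|$ for unnormalized Euclidean and Frobenius norms, and set $B_\op(M)\coloneqq\{A\in\mcS_d:\|A\|_\op\le M\}$. The empirical spectral measure of $A$ is $\mu_A$, and $\mathsf W_1,\mathsf W_2$ are the Wasserstein distances. A matrix $G\sim\GOE(d)$ has independent entries $G_{ij}\sim\mcN(0,(1+\delta_{ij})/d)$ for $i\le j$. Thus $\Tr[GA]\sim\mcN(0,2|A|^2)$, and $dG/\sqrt2$ is a standard Gaussian vector of $(\mcS_d,\cdot)$. We write $H$ for differential entropy, $I$ for mutual information, and $x_+\coloneqq\max(x,0)$. Limits are taken as $d\to\infty$ unless stated otherwise, and constants $C$ do not depend on $d$.

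Given an observation $\mcD$ of $S^\star$, the bracket $\langle\cdot\rangle$ is the posterior average and $\bar S\coloneqq\langle S\rangle$. The \emph{replicas} $S^1,S^2,\dots$ are conditionally independent draws from the posterior, and $Q\coloneqq S^1\cdot S^2$ is the \emph{overlap}. By Bayes' rule, replacing one replica by $S^\star$ does not change the joint law of the data and the replicas (the Nishimori identity).

\section{Main results and applications}

\subsection{Assumptions}

\begin{assumption}[Prior]\label{ass:prior}
$P_0$ is invariant under orthogonal conjugation, and $\sup_d\EE\tr[(S^\star)^6]<\infty$. The measure $\mu_{S^\star}$ converges weakly in probability to a deterministic, compactly supported $\mu_0\neq\delta_0$.
\end{assumption}

This includes the priors with strongly convex potentials considered in~\cite{XMZK}, see Appendix~\ref{app:priors}. We set $\rho\coloneqq\int x^2\mu_0(\rd x)>0$, which is also the limit of $\rho_d\coloneqq\EE|S^\star|^2$. The next two assumptions are those of~\cite{XMZK}.

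\begin{assumption}[Uniform one-dimensional CLT]\label{ass:clt}
The entries of $\Phi\sim P_\Phi$ have the same means and covariances as those of $G\sim\GOE(d)$. For every $M>0$ and every bounded Lipschitz $\chi$,
\begin{equation*}
\sup_{A\in B_\op(M)}\big|\EE\chi(\Tr[\Phi A])-\EE\chi(\Tr[GA])\big|\to0 .
\end{equation*}
\end{assumption}

\begin{assumption}[Activation function]\label{ass:phi}
For $P_A$-almost every $a$, the map $\varphi(\cdot,a)$ is continuous almost everywhere. For some $\gamma>0$, $\sup_d\EE|\varphi(\Tr[\Phi S^\star],a)|^{2+\gamma}<\infty$.
\end{assumption}

\subsection{Limit of the mutual information}

The \emph{free entropy} of the model is
\begin{equation*}
f_d\coloneqq\frac1N\EE\log\int P_0(\rd S)\prod_{\mu=1}^nP_\out(Y_\mu|\Tr[\Phi_\mu S]).
\end{equation*}
Its limit involves one function of the channel and one of the prior. For $q\in[0,\rho]$ and independent $V,W\sim\mcN(0,1)$, let
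\begin{equation*}
\tilde p_q(y)\coloneqq\EE_W P_\out\big(y\,\big|\sqrt{2q}\,V+\sqrt{2(\rho-q)}\,W\big),\qquad
\Psi_\out(q)\coloneqq\EE_V\int\tilde p_q(y)\log\tilde p_q(y)\,\rd y .
\end{equation*}
Let $\mu_t$ be the free convolution of $\mu_0$ with the semicircle law of variance $t$, and $\Sigma(\mu)\coloneqq\iint\log|x-y|\,\mu(\rd x)\mu(\rd y)$. We set
\begin{equation*}
\psi_{P_0}(r)\coloneqq-\frac12\Sigma(\mu_{1/r})-\frac14\log r-\frac38,\qquad
f_\RS(q,r)\coloneqq\psi_{P_0}(r)+\alpha\Psi_\out(q)+\frac{r(\rho-q)+1}{4},
\end{equation*}
with $\psi_{P_0}(0)=-1/4$ by continuity.

\begin{theorem}[Limit of the free entropy and mutual information]\label{thm:main}
Under Assumptions~\ref{ass:prior}, \ref{ass:clt} and~\ref{ass:phi},
\begin{equation*}
f_d\to\sup_{q\in[0,\rho]}\inf_{r\ge0}f_\RS(q,r),\qquad
\frac1{d^2}I(S^\star;Y|\Phi)\to\alpha\Psi_\out(\rho)-\sup_{q\in[0,\rho]}\inf_{r\ge0}f_\RS(q,r).
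\end{equation*}
\end{theorem}

\subsection{Limit of the MMSE}

The channel is \emph{informative} if, for some $y$, the function $P_\out(y|\cdot)$ is not almost everywhere constant.

\begin{theorem}[Limit of the MMSE]\label{thm:mmse}
Suppose in addition that $P_\out$ is informative. Let $D^\star$ be the set of $\alpha>0$ for which $q\mapsto\inf_{r\ge0}f_\RS(q,r)$ has a unique maximizer $q^\star$ in $[0,\rho]$. Then $(0,\infty)\setminus D^\star$ is at most countable. For $\alpha\in D^\star$, the overlap given the $n$ samples satisfies $|Q|\to q^\star$ in probability, and
\begin{equation*}
\frac1{d^2}\EE\big\|S^\star\otimes S^\star-\EE[S^\star\otimes S^\star|Y,\Phi]\big\|^2\to\rho^2-(q^\star)^2 .
\end{equation*}
\end{theorem}

\subsection{Applications}

Assumption~\ref{ass:prior} asks for no density and no convexity. It holds for Wishart matrices with $m$ degrees of freedom whenever $m/d\to\kappa>0$. This includes $\kappa=1$, which was excluded in~\cite{XMZK} for lack of a Poincar\'e inequality. It also holds for priors with a prescribed spectrum, such as uniformly random projectors of rank proportional to $d$.

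\section{Proofs of the main results}\label{sec:proof}

We prove Theorem~\ref{thm:main} here, and deduce Theorem~\ref{thm:mmse} in Appendix~\ref{app:mmse}. There are three ingredients.
\begin{itemize}
\item[$(i)$] If the overlap is close to a constant $q$, one more sample adds $\Psi_\out(q)/N$ to the free entropy.
\item[$(ii)$] Add a Gaussian side channel of strength $h$. If a smooth function of $h$ touches the free entropy from above, the overlap at that point is close to the slope of this function.
\item[$(iii)$] Treat $k$ samples as data, and account for the other $n-k$ by the replica-symmetric formula. The result is the maximum over $h$ of the free entropy minus a smooth function. Point $(ii)$ applies at the maximizer, and point $(i)$ then shows that the maximum hardly depends on $k$.
\end{itemize}

\head{The model with side information}
Let $\mcD_{k,h}$ consist of the first $k$ samples and of $Y'\coloneqq\sqrt{2Nh}\,S^\star+\xi$, where $h\ge0$ and $\xi$ is an independent standard Gaussian vector of $(\mcS_d,\cdot)$. Define
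\begin{equation*}
\mcZ_k(h)\coloneqq\int P_0(\rd S)\,e^{\sqrt{2Nh}\,Y'\cdot S-Nh|S|^2}\prod_{\mu=1}^kP_\out(Y_\mu|\Tr[\Phi_\mu S]),\qquad
F_k(h)\coloneqq\frac1N\EE\log\mcZ_k(h),
\end{equation*}
so that $f_d=F_n(0)$. Let $(\Phi_0,Y_0)$ be a new sample from eq.~\eqref{eq:model}. The chain rule gives the first identity below. The second is the I-MMSE relation, since $F_k(h)-F_k(0)=h\rho_d-N^{-1}I(S^\star;Y'|(\Phi_\mu,Y_\mu)_{\mu\le k})$:
\begin{equation}\label{eq:derivatives}
N\big(F_{k+1}(h)-F_k(h)\big)=-H(Y_0|\Phi_0,\mcD_{k,h}),\qquad F_k'(h)=\EE|\bar S|^2\in[0,\rho_d].
\end{equation}
The entropy lies between $\frac12\log(2\pi e\Delta)$ and $\frac12\log(2\pi e\,\EE Y_0^2)$, so it is bounded uniformly in $d,k,h$. The function $F_k$ is convex, because the MMSE does not increase with $h$. We set $F_k(h)\coloneqq F_k(0)$ for $h<0$, which preserves convexity, and read $F_k'(0)$ as a right derivative.

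Rotational invariance is needed only for the next two lemmas, proved in Appendices~\ref{app:concentration} and~\ref{app:denoising}. From now on $k$ and $h$ may depend on $d$, and all lemmas also hold along subsequences.

\begin{lemma}[Concentration of the free entropy]\label{lemma:concentration}
If $k=O(N)$ and $0\le h=O(1)$, then $\EE|N^{-1}\log\mcZ_k(h)-F_k(h)|\to0$.
\end{lemma}

\begin{lemma}[Matrix denoising]\label{lemma:denoising}
For fixed $h\ge0$, $F_0(h)\to\psi(h)\coloneqq\psi_{P_0}(4h)+\rho h+\frac14$.
\end{lemma}

\subsection{Adding one sample -- ingredient \texorpdfstring{$(i)$}{(i)}}\label{sec:one_sample}

Fix $M$ such that $\mu_0$ is supported in $[-M,M]$. We realize the signal as $S^\star=O\Lambda O^\top$, where $\Lambda$ is the diagonal matrix of ordered eigenvalues and $O$ is independent and uniform on $SO(d)$. Let $\hat\Lambda$ be the diagonal matrix of the quantiles of $\mu_0$ of orders $i/(d+1)$, and $\hat S\coloneqq O\hat\Lambda O^\top$. Then $|S^\star-\hat S|=\mathsf W_2(\mu_{S^\star},\mu_{\hat\Lambda})$. Both measures tend to $\mu_0$ and have bounded expected sixth moments, so
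\begin{equation}\label{eq:Shat}
\|\hat S\|_\op\le M,\qquad|\hat S|^2\to\rho,\qquad\EE|S^\star-\hat S|^2\to0 .
\end{equation}

Let $S^1,\dots,S^j$ be replicas for some observation, and $z_\ell\coloneqq\Tr[\Phi_0S^\ell]$. Fix $t\in\RR^j$. Each replica has law $P_0$, so by eq.~\eqref{eq:Shat} the distance from $A\coloneqq\sum_\ell t_\ell S^\ell$ to $B_\op(M\sum_\ell|t_\ell|)$ tends to $0$ in $L^2$. We apply Assumption~\ref{ass:clt} to the nearest point of this ball, with $\chi=\cos$ and $\chi=\sin$, and bound the error using $\EE\Tr[\Phi_0B]^2=2|B|^2$. This gives $\EE e^{i\sum_\ell t_\ell z_\ell}=\EE e^{-|A|^2}+o(1)$. Hence, with both convergences in law,
\begin{equation}\label{eq:clt}
(S^\ell\cdot S^{\ell'})_{\ell,\ell'\le j}\to\Xi\quad\Longrightarrow\quad(z_1,\dots,z_j)\to\mcN(0,2\Xi).
\end{equation}
If $\Xi$ is random, the limit is a mixture of Gaussians. The diagonal entries of $\Xi$ always equal $\rho$.

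Call $z\in\RR$ \emph{regular} if $\varphi(\cdot,a)$ is continuous at $z$ for almost every $a$. By Assumption~\ref{ass:phi} and Fubini's theorem, almost every $z$ is regular. Each $P_\out(y|\cdot)$ is continuous at regular points, by dominated convergence. Also, eq.~\eqref{eq:clt} with $j=1$ and the continuous mapping theorem, applied at fixed $a$, show that $\varphi(\Tr[\Phi_0S^\star],a)\to\varphi(\sqrt{2\rho}\,V,a)$ in law. This limit is square integrable by Fatou's lemma.

\begin{lemma}[One more sample]\label{lemma:one_sample}
Let $\mcD$ be any observation of $S^\star$ for which $Q\to q\in[0,\rho]$ in probability, and let $(\Phi_0,Y_0)$ be a new sample. Then $-H(Y_0|\Phi_0,\mcD)\to\Psi_\out(q)$. Moreover, $\Psi_\out$ is continuous, non-decreasing and convex on $[0,\rho]$.
\end{lemma}

\begin{proof}
Given $(\Phi_0,\mcD)$, the label $Y_0$ has density $p(y)\coloneqq\langle P_\out(y|\Tr[\Phi_0S])\rangle\in[0,c_\Delta]$. By eq.~\eqref{eq:clt}, $(z_\ell)_{\ell\le j}$ converges in law to $(\sqrt{2q}\,V+\sqrt{2(\rho-q)}\,W_\ell)_{\ell\le j}$, with $V,W_1,\dots,W_j$ independent standard Gaussians. Therefore, for all $y$ and $j$,
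\begin{equation*}
\EE\,p(y)^j=\EE\prod_{\ell=1}^jP_\out(y|z_\ell)\to\EE\,\tilde p_q(y)^j .
\end{equation*}
On $[0,c_\Delta]$, the function $u\log u$ is a uniform limit of polynomials. So $\EE[p(y)\log p(y)]\to\EE[\tilde p_q(y)\log\tilde p_q(y)]$ for each $y$, and these quantities are bounded. For large $|y|$ we have $|u\log u|\le|y|u+|y|e^{-|y|}$ on $[0,c_\Delta]$, as one sees by comparing $u$ with $e^{-|y|}$. The region $|y|>K$ thus contributes at most $\EE Y_0^2/K+2(K+1)e^{-K}$, and likewise for $\tilde p_q$. We may then integrate over $y$, which proves the first claim. The same argument with $\tilde p_{q_d}$ in place of $p$, where $q_d\to q$, shows that $\Psi_\out$ is continuous.

Now let $V_1,\dots,V_j$ be independent $\mcN(0,2\rho/j)$ variables and $\tilde Y\sim P_\out(\cdot|V_1+\dots+V_j)$. Then $\Psi_\out(i\rho/j)=-H(\tilde Y|V_1,\dots,V_i)$. By independence and symmetry, for $0\le i<j$,
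\begin{equation*}
\Psi_\out\big((i+1)\rho/j\big)-\Psi_\out\big(i\rho/j\big)=I(V_{i+1};\tilde Y|V_1,\dots,V_i)=I(V_j;\tilde Y,V_1,\dots,V_i).
\end{equation*}
The right-hand side is non-negative and non-decreasing in $i$. Since $j$ is arbitrary and $\Psi_\out$ is continuous, $\Psi_\out$ is non-decreasing and convex.
\end{proof}

\subsection{Concentration of the overlap -- ingredient \texorpdfstring{$(ii)$}{(ii)}}

Let $X$ have density $p$, and let $p'$ be another probability density for the same reference measure. Since $(\log u)_+\le u$,
\begin{equation}\label{eq:barron}
\EE\big[\log p'(X)-\log p(X)\big]_+\le\EE\frac{p'(X)}{p(X)}\le1 .
\end{equation}
This is a form of Barron's no-hypercompression inequality~\cite{Bar}. We use it to show that no estimator beats the MMSE on an event of non-vanishing probability. By an \emph{estimator} we mean a random $v\in\mcS_d$, conditionally independent of $S^\star$ given the data, with $\sup_d\EE|v|^2<\infty$. The posterior mean and the replicas are examples.

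\begin{lemma}[Overlap concentration]\label{lemma:overlap}
Let $k=O(N)$, $0\le h=O(1)$ and $q\in[0,\rho]$. Suppose that, as $\delta\to0$ from either side,
\begin{equation}\label{eq:touch}
\limsup_{d\to\infty}\big[F_k(h+\delta)-F_k(h)\big]\le q\delta+o(\delta).
\end{equation}
Then, for the data $\mcD_{k,h}$ and every estimator $v$, the following limits hold in $L^1$:
\begin{equation*}
|\bar S|^2\to q,\qquad v\cdot(S^\star-\bar S)\to0,\qquad Q\to q .
\end{equation*}
\end{lemma}

\begin{proof}
By convexity, $\delta F_k'(h)\le F_k(h+\delta)-F_k(h)$. Using eq.~\eqref{eq:touch} with both signs of $\delta$, we get $\EE|\bar S|^2=F_k'(h)\to q$.

Fix $\delta>0$, and let $Y''\coloneqq\sqrt{2N\delta}\,S^\star+\xi'$ with a new standard Gaussian $\xi'$. For $A\in\mcS_d$, set
\begin{equation*}
\ell(A)\coloneqq\exp\big(\sqrt{2N\delta}\,Y''\cdot A-N\delta|A|^2\big),\qquad T(A)\coloneqq2A\cdot S^\star-|A|^2 .
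\end{equation*}
Condition on $(\mcD_{k,h},v)$, and take the standard Gaussian measure as reference. As functions of $Y''$, both $\langle\ell(S)\rangle$ and $\ell(v)$ are probability densities, and the former is the density of $Y''$. So eq.~\eqref{eq:barron} gives $\EE[\log\ell(v)-\log\langle\ell(S)\rangle]_+\le1$. On the one hand,
\begin{equation*}
N^{-1}\log\ell(v)=\delta\,T(v)+\sqrt{2\delta/N}\;\xi'\cdot v,
\end{equation*}
and the last term tends to $0$ in $L^1$. On the other hand, $\mcZ_k(h)\langle\ell(S)\rangle$ has the law of $\mcZ_k(h+\delta)$, because $\sqrt h\,\xi+\sqrt\delta\,\xi'$ has the law of $\sqrt{h+\delta}\,\xi$. By Lemma~\ref{lemma:concentration}, $N^{-1}\log\langle\ell(S)\rangle$ thus equals $F_k(h+\delta)-F_k(h)$ up to an error that vanishes in $L^1$. We insert eq.~\eqref{eq:touch}, divide by $\delta$, and let $d\to\infty$ and then $\delta\downarrow0$. This yields
\begin{equation}\label{eq:no_luck}
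\EE[T(v)-q]_+\to0\qquad\text{for every estimator }v .
\end{equation}

Take first $v=\bar S$. We have $\EE[T(\bar S)|\mcD_{k,h}]=|\bar S|^2$, so $\EE\,T(\bar S)\to q$, and eq.~\eqref{eq:no_luck} forces $T(\bar S)\to q$ in $L^1$. Taking conditional expectations, $|\bar S|^2\to q$ in $L^1$. Next, for any estimator $v$ and $\theta>0$,
\begin{equation*}
2\theta\,v\cdot(S^\star-\bar S)=T(\bar S+\theta v)-T(\bar S)+\theta^2|v|^2 .
\end{equation*}
By eq.~\eqref{eq:no_luck} for $\bar S+\theta v$, we get $\limsup\EE[v\cdot(S^\star-\bar S)]_+\le C\theta$. Since $\theta$ is arbitrary and $v\cdot(S^\star-\bar S)$ is centered, it tends to $0$ in $L^1$. Finally,
\begin{equation*}
Q=(S^1-\bar S)\cdot S^2+\bar S\cdot(S^2-\bar S)+|\bar S|^2,
\end{equation*}
and the first two terms vanish in $L^1$ by the Nishimori identity and what we just proved.
\end{proof}

\subsection{A conserved quantity -- ingredient \texorpdfstring{$(iii)$}{(iii)}}

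As a limit of the functions $F_0$, the function $\psi$ is convex, non-decreasing and $\rho$-Lipschitz, and the convergence is locally uniform. Therefore, for $h\ge0$,
\begin{equation}\label{eq:psi_dual}
\psi(h)=\max_{q\in[0,\rho]}\{hq-\psi^*(q)\},\qquad\text{where}\quad\psi^*(q)\coloneqq\sup_{h\ge0}\{hq-\psi(h)\}.
\end{equation}
We compute the limit for any strength $s$ of the side channel, as this takes no extra work and is used for Theorem~\ref{thm:mmse}.

\begin{proposition}\label{prop:limit}
For every $s\ge0$,
\begin{equation}\label{eq:hopf}
F_n(s)\to f(\alpha,s)\coloneqq\max_{q\in[0,\rho]}\{\alpha\Psi_\out(q)+sq-\psi^*(q)\}.
\end{equation}
\end{proposition}

This is the Hopf formula for the equation $\partial_\alpha f=\Psi_\out(\partial_sf)$, but we use no result on such equations.

\begin{proof}
Fix $\eps>0$. Let $\Psi_\eps$ be a piecewise linear interpolation of $\Psi_\out$ with $|\Psi_\eps-\Psi_\out|\le\eps$. It is convex, non-decreasing and Lipschitz. For $0\le k\le n$ and $h\in\RR$, define
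\begin{equation*}
g_k(q)\coloneqq\frac{n-k}N\Psi_\eps(q)+sq+\frac\eps2q^2,\qquad g_k^*(h)\coloneqq\max_{q\in[0,\rho]}\{hq-g_k(q)\}.
\end{equation*}
The functions $g_k$ are non-decreasing and $R$-Lipschitz on $[0,\rho]$, for some $R\ge s$ independent of $k$ and $d$. So $g_k^*$ is constant on $(-\infty,0]$ and has slope $\rho$ on $[R,\infty)$. The conserved quantity is
\begin{equation*}
u_k\coloneqq\max_{h\in[0,R]}U_k(h),\qquad U_k\coloneqq F_k-g_k^* .
\end{equation*}
Since $U_k$ is constant on $(-\infty,0]$ and has slope at most $\rho_d-\rho$ on $[R,\infty)$,
\begin{equation}\label{eq:global}
U_k(h)\le u_k+|\rho_d-\rho|\,|h|\qquad\text{for all }h\in\RR .
\end{equation}

\head{The endpoints}
We have $|g_n^*(h)-\rho(h-s)_+|\le\eps\rho^2/2$ and $0\le F_n'\le\rho_d$. Hence $|u_n-F_n(s)|\le\eps\rho^2/2+o(1)$. At the other end, Lemma~\ref{lemma:denoising} and eq.~\eqref{eq:psi_dual} give
\begin{equation*}
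u_0+o(1)=\sup_{h\ge0}\{\psi(h)-g_0^*(h)\}
=\sup_{q\in[0,\rho]}\sup_{h\ge0}\{hq-g_0^*(h)-\psi^*(q)\}
=\sup_{q\in[0,\rho]}\{g_0(q)-\psi^*(q)\}.
\end{equation*}
The first equality uses that $\psi-g_0^*$ is non-increasing on $[R,\infty)$, and the last that $g_0$ is convex and non-decreasing. (This exchange of suprema is Toland's duality~\cite{Tol}.) Hence $|u_0-f(\alpha,s)|\le\eps(\alpha+\rho^2/2)+o(1)$. Since $\eps$ is arbitrary, it now suffices to prove that
\begin{equation}\label{eq:conserved}
\limsup_{d\to\infty}\max_{k<n}N|u_{k+1}-u_k|\le\eps .
\end{equation}

\head{One step}
Let $q_k(h)$ be the maximizer in the definition of $g_k^*(h)$. Strong convexity gives $hq-g_k(q)\le g_k^*(h)-\frac\eps2(q-q_k(h))^2$, with equality at $q_k(h)$. We add either $\delta q$ or $\Psi_\eps(q)/N$ to both sides and maximize over $q$. This gives, uniformly in $k$ and $h$,
\begin{align}
g_k^*(h+\delta)-g_k^*(h)&\le q_k(h)\,\delta+\delta^2/(2\eps),\label{eq:g_space}\\
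N\big(g_{k+1}^*(h)-g_k^*(h)\big)&=\Psi_\eps(q_k(h))+O_\eps(1/N).\label{eq:g_time}
\end{align}
Let $h_k$ maximize $U_k$ on $[0,R]$. Then
\begin{equation}\label{eq:sandwich}
(U_{k+1}-U_k)(h_k)\le u_{k+1}-u_k\le(U_{k+1}-U_k)(h_{k+1}).
\end{equation}
For each $d$, choose any $k<n$ and any $h\in\{h_k,h_{k+1}\}$, and consider a subsequence along which $q_k(h)$ has a limit $q$. By eqs.~\eqref{eq:derivatives} and~\eqref{eq:g_time} we have $\sup|U_{k+1}-U_k|\le C/N$, so $U_k(h)\ge u_k-2C/N$ for either choice of $h$. With eqs.~\eqref{eq:global} and~\eqref{eq:g_space}, this gives, for each fixed $\delta\in\RR$,
\begin{equation*}
F_k(h+\delta)-F_k(h)\le g_k^*(h+\delta)-g_k^*(h)+o(1)\le q\delta+\delta^2/(2\eps)+o(1).
\end{equation*}
By Lemma~\ref{lemma:overlap}, the overlap given $\mcD_{k,h}$ tends to $q$. By Lemma~\ref{lemma:one_sample} and eqs.~\eqref{eq:derivatives} and~\eqref{eq:g_time},
\begin{equation*}
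N(U_{k+1}-U_k)(h)\to\Psi_\out(q)-\Psi_\eps(q)\in[-\eps,\eps].
\end{equation*}
The choices of $k$ and $h$ were arbitrary and $[0,\rho]$ is compact, so eq.~\eqref{eq:sandwich} implies eq.~\eqref{eq:conserved}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $f_\RS(q,4h)=\alpha\Psi_\out(q)+\psi(h)-hq$, and therefore $\inf_{r\ge0}f_\RS(q,r)=\alpha\Psi_\out(q)-\psi^*(q)$. The first limit is thus Proposition~\ref{prop:limit} with $s=0$. For the second, write $I(S^\star;Y|\Phi)=-Nf_d-nH(Y_0|\Phi_0,S^\star)$, and apply Lemma~\ref{lemma:one_sample} to $\mcD=S^\star$, for which $Q=|S^\star|^2\to\rho$.
\end{proof}

\begin{thebibliography}{XMZK25}\small

\bibitem[AGZ10]{AGZ} G.~W. Anderson, A.~Guionnet and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem[Bar85]{Bar} A.~R. Barron. \emph{Logically Smooth Density Estimation}. PhD thesis, Stanford University, 1985.

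\bibitem[BG97]{BG} G.~Ben Arous and A.~Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields}, 108, 1997.

\bibitem[BKM$^+$19]{BKM} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA}, 116(12), 2019. arXiv:1708.03395.

\bibitem[BLM13]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BM19]{BM} J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields}, 174, 2019.

\bibitem[CCM26]{CCM} F.~Camilli, P.~Contucci and E.~Mingione. Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240, 2026.

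\bibitem[CI25]{CI} H.-B. Chen and V.~Issa. Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786, 2025.

\bibitem[CM26]{CM} H.-B. Chen and J.-C. Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870, 2026.

\bibitem[CMX21]{CMX} H.-B. Chen, J.-C. Mourrat and J.~Xia. Statistical inference of finite-rank tensors. arXiv:2104.05360, 2021.

\bibitem[CX21]{CX} H.-B. Chen and J.~Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615, 2021.

\bibitem[DM23]{DM} T.~Dominguez and J.-C. Mourrat. Statistical mechanics of mean-field disordered systems: a Hamilton--Jacobi approach. arXiv:2311.08976, 2023.

\bibitem[DZ98]{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem[FGSW15]{FGSW} C.~Fan, A.~Guionnet, Y.~Song and A.~Wang. Convergence of eigenvalues to the support of the limiting measure in critical $\beta$ matrix models. \emph{Random Matrices Theory Appl.}, 4(3), 2015.

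\bibitem[GSV05]{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51(4), 2005.

\bibitem[GZ02]{GZ} A.~Guionnet and O.~Zeitouni. Large deviations asymptotics for spherical integrals. \emph{J. Funct. Anal.}, 188(2), 2002.

\bibitem[HP00]{HP} F.~Hiai and D.~Petz. \emph{The Semicircle Law, Free Random Variables and Entropy}. American Mathematical Society, 2000.

\bibitem[MB23]{MB} A.~Maillard and A.~S. Bandeira. Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787, 2023.

\bibitem[Mou21]{Mou} J.-C. Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue}, 4, 2021.

\bibitem[MS22]{MS} A.~Montanari and B.~Saeed. Universality of empirical risk minimization. In \emph{Conference on Learning Theory}, 2022.

\bibitem[MTM$^+$24]{MTM} A.~Maillard, E.~Troiani, S.~Martin, F.~Krzakala and L.~Zdeborov\'a. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. In \emph{Advances in Neural Information Processing Systems}, 2024.

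\bibitem[PBM24]{PBM} F.~Pourkamali, J.~Barbier and N.~Macris. Matrix inference in growing rank regimes. \emph{IEEE Trans. Inform. Theory}, 70(11), 2024.

\bibitem[PW16]{PW} Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory}, 62(7), 2016.

\bibitem[RP19]{RP} G.~Reeves and H.~D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory}, 65(4), 2019.

\bibitem[Tal11]{Tal} M.~Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem[Tol79]{Tol} J.~F. Toland. A duality principle for non-convex optimisation and the calculus of variations. \emph{Arch. Rational Mech. Anal.}, 71, 1979.

\bibitem[Uhl94]{Uhl} H.~Uhlig. On singular Wishart and singular multivariate beta distributions. \emph{Ann. Statist.}, 22(1), 1994.

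\bibitem[XMZK25]{XMZK} Y.~Xu, A.~Maillard, L.~Zdeborov\'a and F.~Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121, 2025.

\end{thebibliography}

\appendix

\section{Classical results and remarks}\label{app:classical}

\subsection{Classical results}

Besides elementary probability and information theory, we use the following facts.
\begin{itemize}
\item[(a)] \emph{I-MMSE relation}~\cite{GSV}. If $\EE\|X\|^2<\infty$ and $\zeta$ is an independent standard Gaussian vector, then for $t\ge0$ the derivative of $I(X;\sqrt tX+\zeta)$ is $\frac12\EE\|X-\EE[X|\sqrt tX+\zeta]\|^2$, which is non-increasing in $t$.

\item[(b)] \emph{Efron--Stein and Gaussian Poincar\'e inequalities}~\cite[Theorems~3.1 and~3.20]{BLM}. The variance of a function of independent variables is at most the sum of its expected variances in each variable. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

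\item[(c)] \emph{Concentration on $SO(d)$}~\cite[Theorem~4.4.27]{AGZ}. A function on $SO(d)$ that is $L$-Lipschitz for the Frobenius norm has variance at most $CL^2/d$ under the Haar measure.

\item[(d)] \emph{Free convolution}~\cite[Section~5.4]{AGZ}. Let $A\in\mcS_d$ be deterministic with $\|A\|_\op=O(1)$ and $\mu_A\to\mu$, and let $G\sim\GOE(d)$. Then $\mu_{A+G}$ converges weakly in probability to the free convolution of $\mu$ with the semicircle law of variance $1$.

\item[(e)] \emph{Large deviations of the GOE}~\cite{BG}, \cite[Theorem~2.6.1]{AGZ}. In the weak topology, $\mu_G$ satisfies a large deviation principle with speed $N$ and good rate function $\mathcal I(\nu)=\frac14\int x^2\nu(\rd x)-\frac12\Sigma(\nu)-\frac38$.
\end{itemize}
The principle (e) also holds for $\mathsf W_1$, by exponential tightness~\cite[Corollary~4.2.6]{DZ}. Indeed, the sets $\{\nu:\int x^2\rd\nu\le K\}$ are $\mathsf W_1$-compact, and $N|G|^2/2$ is a $\chi^2$ variable with at most $N$ degrees of freedom, so $\PP(|G|^2>K)\le2^{N/2}e^{-NK/8}$. In particular, for $\nu$ with a finite first moment,
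\begin{equation}\label{eq:ldp}
\lim_{\delta\downarrow0}\limsup_{d\to\infty}\frac1N\log\PP\big(\mathsf W_1(\mu_G,\nu)<\delta\big)=-\mathcal I(\nu),
\end{equation}
and the same holds with $\liminf$.

\subsection{Priors with a strongly convex potential}\label{app:priors}

The priors of~\cite{XMZK} have density proportional to $\exp(-d\sum_i\mcV(\lambda_i))$, where the non-zero eigenvalues $\lambda_1,\dots,\lambda_m$ lie in an interval $\mathcal B$. They live either on $\mcS_d$, in which case we set $\kappa=1$ and $m=d$, or on the positive semidefinite matrices of rank $m=\lceil\kappa d\rceil$, with $\kappa\in(0,1]$. In both cases the hypothesis is that $\tilde\mcV(x)\coloneqq\mcV(x)-(1-\kappa)\log x$ is $\mathcal C^2$ with $\tilde\mcV''\ge1/c$ on $\mathcal B$. With $\theta\coloneqq m-\kappa d\in[0,1)$, the eigenvalues have density proportional to~\cite[Theorem~2]{Uhl}
\begin{equation*}
\prod_{i<j}|\lambda_i-\lambda_j|\prod_i|\lambda_i|^{-\theta}e^{-d\tilde\mcV(\lambda_i)} .
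\end{equation*}
The theorems of~\cite{XMZK} are stated in terms of the limiting spectral law $\mu_0$. Its existence is the classical convergence of a log-gas to its equilibrium measure~\cite{AGZ,HP,FGSW}: $\mu_0=(1-\kappa)\delta_0+\kappa\mu_{\rm eq}$, where $\mu_{\rm eq}$ minimizes $\kappa^{-1}\int\tilde\mcV\rd\mu-\frac12\Sigma(\mu)$, has compact support and has no atom.

To obtain Assumption~\ref{ass:prior}, it remains to bound the sixth moment. Suppose that $\mathcal B$ is unbounded above. Choose $b>0$ in its interior with $\tilde\mcV'(b)\ge0$, and let $w(x)\coloneqq(x-b)_+^5$. An integration by parts gives
\begin{equation*}
\EE\sum_i\Big(d\tilde\mcV'(\lambda_i)+\frac\theta{\lambda_i}\Big)w(\lambda_i)
=\EE\Big[\sum_iw'(\lambda_i)+\sum_{i<j}\frac{w(\lambda_i)-w(\lambda_j)}{\lambda_i-\lambda_j}\Big]
\le5d\,\EE\sum_i(\lambda_i-b)_+^4,
\end{equation*}
since each quotient is at most $w'(\lambda_i)+w'(\lambda_j)$. The left-hand side is at least $(d/c)\,\EE\sum_i(\lambda_i-b)_+^6$. By H\"older's inequality, $d^{-1}\EE\sum_i(\lambda_i-b)_+^6\le(5c)^3$. If $\mathcal B$ is unbounded below, then $\theta=0$ and the lower tail is treated in the same way.

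\section{Concentration of the free entropy: proof of Lemma~\ref{lemma:concentration}}\label{app:concentration}

We regularize the prior and the activation together, by means of an $L^1$ version of the continuity of entropy of Polyanskiy and Wu~\cite{PW}.

\begin{lemma}\label{lemma:stability}
Let $X,\hat X$ be random vectors in $\RR^J$ with $\EE\|X-\hat X\|^2=\sigma^2$, and let $\zeta$ be an independent standard Gaussian vector. The densities $p$ of $X+\zeta$ and $\hat p$ of $\hat X+\zeta$ satisfy
\begin{equation*}
\EE\big|\log p(X+\zeta)-\log\hat p(\hat X+\zeta)\big|\le2+2\sigma\sqrt J+\sigma^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\bar\zeta(y)\coloneqq\EE[\zeta|\hat X+\zeta=y]$. For all $y,u\in\RR^J$, Jensen's inequality gives
\begin{equation*}
\frac{\hat p(y+u)}{\hat p(y)}=\EE\big[e^{-u^\top\zeta-\|u\|^2/2}\,\big|\,\hat X+\zeta=y\big]\ge e^{-u^\top\bar\zeta(y)-\|u\|^2/2}.
\end{equation*}
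Take $y=\hat X+\zeta$ and $u=X-\hat X$. Since $\EE\|\bar\zeta(\hat X+\zeta)\|^2\le J$, we get $\EE[\log\hat p(\hat X+\zeta)-\log\hat p(X+\zeta)]_+\le\sigma\sqrt J+\sigma^2/2$. Also $\EE[\log\hat p(X+\zeta)-\log p(X+\zeta)]_+\le1$, by eq.~\eqref{eq:barron}. We add these bounds, and then exchange the roles of $X$ and $\hat X$.
\end{proof}

\head{Regularization}
Fix $\eta\in(0,1)$. Finite sums of products of a bounded Lipschitz function of $z$ and a bounded function of $a$ are dense in $L^2(\mcN(0,2\rho)\otimes P_A)$. Choose such a sum $\hat\varphi$ within distance $\eta$ of $\varphi$. As in Section~\ref{sec:one_sample}, $(\varphi-\hat\varphi)(\Tr[\Phi S^\star],a)$ converges in law to $(\varphi-\hat\varphi)(\sqrt{2\rho}\,V,a)$, and its square is uniformly integrable by Assumption~\ref{ass:phi}. Moreover, $\EE\Tr[\Phi(S^\star-\hat S)]^2\to0$ by eq.~\eqref{eq:Shat}. Therefore
\begin{equation*}
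\EE\big(\varphi(\Tr[\Phi S^\star],a)-\hat\varphi(\Tr[\Phi\hat S],a)\big)^2\le\eta^2+o(1).
\end{equation*}
Let $\hat Y_\mu$, $\hat Y'$ and $\hat\mcZ_k(h)$ be the observations and the partition function of the model with signal $\hat S$, prior the law of $\hat S$, and activation $\hat\varphi$. We build them from the same $\Phi_\mu,a_\mu,Z_\mu,\xi$.

Given the sensing matrices, the vector $((Y_\mu/\sqrt\Delta)_{\mu\le k},Y')$ has the form $X+\zeta$ in dimension $J=k+d(d+1)/2=O(N)$, where $\mcS_d$ carries the norm $|\cdot|$. We have $\log\mcZ_k(h)=\log p(X+\zeta)+|Y'|^2/2$ up to a constant depending only on $k,d,\Delta$, and likewise in the regularized model. Furthermore $\EE\|X-\hat X\|^2\le N(C\eta^2+o(1))$, and $\EE\big||Y'|^2-|\hat Y'|^2\big|=o(N)$ by eq.~\eqref{eq:Shat} and the Cauchy--Schwarz inequality. We apply Lemma~\ref{lemma:stability} and average over the sensing matrices, to find
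\begin{equation}\label{eq:regularization}
N^{-1}\EE\big|\log\mcZ_k(h)-\log\hat\mcZ_k(h)\big|\le C\eta+o(1),
\end{equation}
with $C$ independent of $\eta$. It is thus enough to show that $\Var(\log\hat\mcZ_k(h))=O(N)$ for fixed $\hat\varphi$.

\head{The variance}
As $\hat\varphi$ is bounded, its channel satisfies $|\log\hat P_\out(y|z)|\le C(1+y^2)$ and $|\partial_y\log\hat P_\out(y|z)|\le C(1+|y|)$, and $|\hat Y_\mu|\le C(1+|Z_\mu|)$. In addition, $\log\hat\mcZ_k(h)$ is a $M\sqrt{2Nh}$-Lipschitz function of $\hat Y'$.

Condition first on the rotation $O$ in $\hat S=O\hat\Lambda O^\top$. Deleting sample $\mu$ changes $\log\hat\mcZ_k(h)$ by at most $C(1+Z_\mu^2)$, so the variance in $(\Phi_\mu,a_\mu,Z_\mu)$ is at most $C$. By (b), the conditional variance is at most $Ck+2NhM^2=O(N)$.

Now replace $O$ by $O'$, keeping the other variables fixed. The signal changes by a matrix $B$ with $|B|\le2M\|O-O'\|/\sqrt d$, and $\log\hat\mcZ_k(h)$ changes by at most
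\begin{equation*}
C\sum_{\mu\le k}(1+|Z_\mu|)\,|\Tr[\Phi_\mu B]|+2NhM|B| .
\end{equation*}
This has expectation at most $CN|B|$. So $\EE[\log\hat\mcZ_k(h)|O]$ is $CN/\sqrt d$-Lipschitz in $O$, and by (c) its variance is at most $CN^2/d^2=CN$. This proves Lemma~\ref{lemma:concentration}.\qed

\section{Matrix denoising: proof of Lemma~\ref{lemma:denoising}}\label{app:denoising}

The formula is known~\cite{PBM,MTM}. As in~\cite{GZ}, we view the partition function as a likelihood ratio against the GOE. Only its typical value is needed here, and eq.~\eqref{eq:ldp} determines it.

The case $h=0$ is trivial, so let $r\coloneqq4h>0$. For $k=0$ the activation plays no role, and eq.~\eqref{eq:regularization} holds with $\eta=0$. In view of Lemma~\ref{lemma:concentration}, it suffices to prove that $N^{-1}\log\hat\mcZ_0(h)\to\psi(h)$ in probability. Set $X\coloneqq\sqrt2\,\hat Y'/d=\sqrt r\,\hat S+G$, with $G\sim\GOE(d)$. Then $\hat\mcZ_0(h)=L(X)$, where
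\begin{equation*}
L(A)\coloneqq\EE_O\exp\big(N\sqrt h\,A\cdot O\hat\Lambda O^\top-Nh|\hat\Lambda|^2\big)
\end{equation*}
is the density of the law of $X$ with respect to that of $G$. The function $L$ depends only on the spectrum. For diagonal $A,B$ with ordered entries, $|(A-B)\cdot O\hat\Lambda O^\top|\le M\,\mathsf W_1(\mu_A,\mu_B)$. So $N^{-1}\log L(A)$ is a $M\sqrt h$-Lipschitz function of $\mu_A$ for $\mathsf W_1$.

By (d), $\mu_X$ converges weakly in probability to the image $\nu$ of $\mu_{1/r}$ under $x\mapsto\sqrt r\,x$. The convergence holds in $\mathsf W_1$ because $\EE|X|^2$ is bounded. With $E_\delta\coloneqq\{A:\mathsf W_1(\mu_A,\nu)<\delta\}$, we thus have
\begin{equation*}
\EE\big[L(G)\mathbf 1\{G\in E_\delta\}\big]=\PP(X\in E_\delta)\to1 .
\end{equation*}
Since $N^{-1}\log L$ varies by at most $2M\sqrt h\,\delta$ on $E_\delta$, it follows that
\begin{equation*}
\sup_{A\in E_\delta}\Big|\frac1N\log L(A)+\frac1N\log\PP(G\in E_\delta)\Big|\le2M\sqrt h\,\delta+o(1).
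\end{equation*}
By eq.~\eqref{eq:ldp}, $N^{-1}\log L(X)\to\mathcal I(\nu)$ in probability. Finally, $\int x^2\rd\nu=r\rho+1$ and $\Sigma(\nu)=\Sigma(\mu_{1/r})+\frac12\log r$, so that $\mathcal I(\nu)=\psi_{P_0}(r)+(r\rho+1)/4=\psi(h)$.\qed

\section{Proof of Theorem~\ref{thm:mmse}}\label{app:mmse}

The derivative of $f$ in $s$ bounds $|Q|$ from above. Its derivative in $\alpha$ gives the matching lower bound, an idea taken from~\cite[Section~5.3]{BKM}.

\head{An auxiliary function}
The kernel
\begin{equation*}
\mathcal K(z,z')\coloneqq\int P_\out(y|z)P_\out(y|z')\,\rd y=(4\pi\Delta)^{-1/2}\,\EE_{a,a'}\,e^{-(\varphi(z,a)-\varphi(z',a'))^2/(4\Delta)}
\end{equation*}
is bounded, and continuous at pairs of regular points. For $|q|\le\rho$, let $\Gamma(q)\coloneqq\EE\,\mathcal K(z,z')$, where $(z,z')$ is a centered Gaussian pair with variances $2\rho$ and covariance $2q$. Let $b_j(y)$ be the coefficients of $P_\out(y|\sqrt{2\rho}\,\cdot)$ in the orthonormal Hermite basis. Then
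\begin{equation*}
\Gamma(q)=\sum_{j\ge0}(q/\rho)^j\int b_j(y)^2\,\rd y .
\end{equation*}
Each $b_j$ is continuous, and since the channel is informative, $b_j\not\equiv0$ for some $j\ge1$. So $\Gamma$ is continuous, strictly increasing on $[0,\rho]$, and satisfies $\Gamma(q)\le\Gamma(|q|)$.

\head{The set $D^\star$}
For $q>0$ we have $\EE\int\tilde p_q^2=\Gamma(q)>\Gamma(0)=\int(\EE\tilde p_q)^2$. Hence $\tilde p_q$ is not almost surely equal to its mean $\tilde p_0$, and strict convexity of $u\log u$ gives $\Psi_\out(q)>\Psi_\out(0)$. Being convex, $\Psi_\out$ is then strictly increasing. Every maximizer $q$ in eq.~\eqref{eq:hopf} provides a subgradient $(\Psi_\out(q),q)$ of the convex function $f$. So $\alpha\in D^\star$ whenever $f(\cdot,0)$ is differentiable at $\alpha$, which is the case outside a countable set.

Fix now $\alpha\in D^\star$, and let $\mcD$ denote the $n$ samples. By compactness and upper semicontinuity, the maximizers at $(\alpha',s)$ tend to $q^\star$ as $(\alpha',s)\to(\alpha,0)$. This has two consequences.

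First, $f(\cdot,0)$ has derivative $\Psi_\out(q^\star)$ at $\alpha$. The increments $F_{k+1}(0)-F_k(0)$ are non-decreasing in $k$, by eq.~\eqref{eq:derivatives}. The one at $k=n$ therefore lies between the averages of the $\lfloor\delta N\rfloor$ preceding and following ones. Applying Proposition~\ref{prop:limit} at $\alpha$ and $\alpha\pm\delta$, and letting $\delta\downarrow0$, we obtain
\begin{equation}\label{eq:entropy_limit}
-H(Y_0|\Phi_0,\mcD)\to\Psi_\out(q^\star).
\end{equation}

Second, let $s>0$ be a point where $f(\alpha,\cdot)$ has a derivative $q_s$. Then $q_s\to q^\star$ as $s\downarrow0$ along such points. For each of them, Proposition~\ref{prop:limit} shows that Lemma~\ref{lemma:overlap} applies to $\mcD_{n,s}$ with $q=q_s$.

\head{Upper bound}
Let $S^1,S^2$ be replicas given $\mcD$. Give each its own side channel $Y_i'\coloneqq\sqrt{2Ns}\,S^i+\xi_i$, and let $\bar S^i\coloneqq\EE[S^i|\mcD,Y'_i]$. Each $(S^i,(\mcD,Y_i'))$ is distributed as $(S^\star,\mcD_{n,s})$, and the two are independent given $\mcD$. Thus $S^2$ is an estimator for the first problem, and $\bar S^1$ is one for the second. In the decomposition
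\begin{equation*}
Q=(S^1-\bar S^1)\cdot S^2+\bar S^1\cdot(S^2-\bar S^2)+\bar S^1\cdot\bar S^2,
\end{equation*}
Lemma~\ref{lemma:overlap} shows that the first two terms vanish, and that $|\bar S^1\cdot\bar S^2|\le|\bar S^1||\bar S^2|\to q_s$ in probability. Letting $s\downarrow0$, we see that every subsequential limit in law $Q_\infty$ of $Q$ satisfies $|Q_\infty|\le q^\star$ almost surely.

\head{Lower bound}
Let $p_0$ and $p_s$ be the densities of $Y_0$ given $(\Phi_0,\mcD)$ and given $(\Phi_0,\mcD_{n,s})$. Along the same subsequence, eq.~\eqref{eq:clt} gives $\EE\int p_0^2=\EE\,\mathcal K(z_1,z_2)\to\EE\,\Gamma(Q_\infty)$, and similarly $\EE\int p_s^2\to\Gamma(q_s)$. By Lemma~\ref{lemma:one_sample} and eq.~\eqref{eq:entropy_limit},
\begin{equation*}
\EE\int p_s\log\frac{p_s}{p_0}=H(Y_0|\Phi_0,\mcD)-H(Y_0|\Phi_0,\mcD_{n,s})\to\Psi_\out(q_s)-\Psi_\out(q^\star).
\end{equation*}
Both densities are bounded by $c_\Delta$, so Pinsker's inequality yields
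\begin{equation*}
\big|\Gamma(q_s)-\EE\,\Gamma(Q_\infty)\big|\le2c_\Delta\sqrt{2\big(\Psi_\out(q_s)-\Psi_\out(q^\star)\big)} .
\end{equation*}
Letting $s\downarrow0$ gives $\EE\,\Gamma(Q_\infty)=\Gamma(q^\star)$. Since $\Gamma(Q_\infty)\le\Gamma(|Q_\infty|)\le\Gamma(q^\star)$ and $\Gamma$ is strictly increasing on $[0,\rho]$, we conclude that $|Q_\infty|=q^\star$ almost surely. Hence $|Q|\to q^\star$ in probability.

Finally, by the Nishimori identity, the mean-square error in Theorem~\ref{thm:mmse} equals $\EE|S^\star|^4-\EE\,Q^2$. Both variables are uniformly integrable because $|S^\star|^6\le\tr[(S^\star)^6]$. The error therefore tends to $\rho^2-(q^\star)^2$.\qed

\end{document}
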